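\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\sn}[1]{\|#1\|_\infty}
\newcommand{\cn}[1]{\|#1\|_{\mathrm c}}
\newcommand{\Un}{\mathrm{U}}
\newcommand{\Ch}{\mathrm{Ch}}

\title{{\sc Data Interpolation with Byzantine Sensors}\\
The Optimal Trade-off between Samples, Corruption and Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We reconstruct a polynomial of degree $d$ in a fixed number $k$ of variables from its values at $N$ random points of a cube. Every value may carry noise of size $\delta$, a constant fraction of the values may fail at random, and an adversary who sees the points may overwrite any $t$ further values. Earlier multivariate guarantees in the $\ell_\infty$ norm need a large sample and an honest majority in every small cell. We assume only that $N$ is at least a constant times $d^k$ and that the honest values form a majority, by a fixed margin, in the sample as a whole. For uniform points we show that the optimal error is, up to a constant factor,
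\[
\delta\cdot\exp\Theta\Big(d^2/N^{1/k}+d\,\big((t+1)/N\big)^{1/(2k)}\Big).
\]
For Chebyshev points it is $\delta\cdot\exp\Theta\big(d\,((t+\log N)/N)^{1/k}\big)$, and no distribution does better. Both bounds are attained by solving polynomially many linear programs. The algorithm applies a noise-tolerant multivariate Welch--Berlekamp decoder to local Taylor approximations.
\end{abstract}

\section{Introduction}

Suppose that many sensors measure a quantity that varies in space, and that we wish to replace their readings by one polynomial. All readings are slightly inaccurate, and some sensors break down. Others may be controlled by an adversary, who is free to concentrate on a single region. We would like to know how accurate the polynomial can be, at every point of the domain, for a given number of readings and a given strength of the adversary.

Daltrophe, Dolev and Lotker~\cite{DDL} posed the multivariate form of this question. Their main theorem asserts that a linear program recovers a bounded bivariate polynomial to within $c\delta$ from random samples with noise $\delta$, when only a given fraction of the samples is correct. Their removal of corrupted values works in small squares, and needs the correct values to dominate in each square. The later and stronger multivariate results keep this requirement. It fails if the sample is small, and it fails if an adversary chooses where to corrupt. In this paper we remove the requirement and determine the price of doing so.

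\subsection*{Basic Definitions.}
\begin{itemize}
\item $B=[-1,1]^k$, and $\PP_d$ is the space of real $k$-variate polynomials of total degree at most $d$. Its dimension is $M_d=\binom{d+k}{k}$, and $(d+1)^k/k!\le M_d\le (d+1)^k\le e^{kd}$.
\item $\sn{q}$ is the maximum of $|q|$ on $B$, and $\cn{q}$ is the largest absolute value of a coefficient of $q$ in the monomial basis. The coordinates of $x$ are $x^{(1)},\dots,x^{(k)}$.
\item $\Un$ is the uniform distribution on $B$. The {\it Chebyshev distribution} $\Ch$ has independent coordinates with density $1/(\pi\sqrt{1-x^2})$. The Chebyshev polynomial of degree $n$ is $T_n$.
\item The dimension $k\ge1$ and a margin $\gamma\in(0,1/2]$ are fixed. The constants $c,C,K$, with or without subscripts, are positive and depend only on $k$ and $\gamma$. Logarithms are natural.
\end{itemize}

\subsection*{Fitting Noisy, Faulty and Byzantine Data.}

\begin{definition}[The fitting problem]\label{d:problem}
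Let $f\in\PP_d$ be unknown, $d\geq1$. Points $x_1,\dots,x_N$ are drawn independently from a distribution $\mu$ on $B$. Independently of the points and of each other, indices become \emph{faulty} with probability $1-\rho$. An adversary, who sees $f$, the points and the faulty indices, selects at most $t$ further \emph{Byzantine} indices. The remaining indices are \emph{honest}. The adversary then chooses $y_1,\dots,y_N$, subject only to
\[
|y_i-f(x_i)|\le\delta\qquad\text{for every honest } i .
\]
Given $S=((x_i,y_i))_{i=1}^N$, find $p\in\PP_d$ such that $\sn{p-f}$ is small with probability at least $1-\beta$.
\end{definition}

The algorithm knows $d,t,\beta,\gamma$ and $\mu$. It is given neither $\delta$ nor a bound on $f$. Throughout we assume
\begin{equation}\label{eq:assume}
0<\beta\le\tfrac13,\qquad N\ge K\big(d^k+\log(1/\beta)\big),\qquad \rho-t/N\ge\tfrac12+\gamma ,
\end{equation}
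where $K$ is a large constant. Conditions of this kind are necessary. Fewer than $M_d$ values do not determine $f$, and an adversary who controls half of the values can make them fit a second polynomial. The answer is expressed by two lengths:
\begin{equation}\label{eq:h}
h_{\Un}=\frac{d}{N^{1/k}}+\Big(\frac{t+\log(1/\beta)}{N}\Big)^{1/(2k)},
\qquad
h_{\Ch}=\Big(\frac{t+\log(N/\beta)}{N}\Big)^{1/k}.
\end{equation}

Earlier work on random samples concerns $t=0$. In one variable, Arora and Khot~\cite{AK} treated noise without corruption, and Guruswami and Zuckerman~\cite{GZ} allowed a fault rate of order $1/\log d$. Kane, Karmalkar and Price~\cite{KKP} reached every fault rate below $1/2$, with error $(2+\varepsilon)\delta$. The strongest multivariate result we know is due to Arora, Bhattacharyya, Boban, Guruswami and Kelman~\cite{ABBGK}, who bound the degree in each variable. They obtain error $(2+\varepsilon)\delta$, plus an arbitrarily small additive term, from $O((d/\varepsilon)^{2k}\log(d/\beta))$ uniform points or $O((d/\varepsilon)^{k}\log(d/\beta))$ Chebyshev points. They also show that constant-factor error requires $\Omega(d^{2k})$ and $\Omega(d^k\log d)$ points, respectively. Their analysis gives no guarantee below these sample sizes. It also gives none once the adversary can take over a single one of their cells, which under $\Un$ costs only $t=O(N/d^{2k})$ values.

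Approximation theory suggests what happens beyond these limits. Coppersmith and Rivlin~\cite{CR} showed that a univariate polynomial bounded by $1$ at $N$ equally spaced points can reach $\exp\Theta(d^2/N)$, and Adcock, Platte and Shadrin~\cite{APS} treated other deterministic univariate grids. By the Remez inequality of Brudnyi and Ganzburg~\cite{BG}, a polynomial bounded by $1$ outside a small fraction $\theta$ of a convex body is at most $\exp O(d\,\theta^{1/(2k)})$. Both exponents occur in $d\,h_{\Un}$. These inequalities do not say how to find the polynomial when the corrupted positions are unknown.

Locating errors is the purpose of the Welch--Berlekamp decoder~\cite{WB}, whose principle extends to other linear codes~\cite{Pel}. A multivariate version for exact or finitely-valued noise appears in~\cite{DDL}. In one variable, Bouland, Fefferman, Landau and Liu~\cite{BFLL} gave a noise-tolerant analogue that uses an NP oracle, and Quek~\cite{Quek} gave one that solves two linear programs. We borrow this two-step form. Applied to the whole cube, our version of the decoder loses a factor $e^{O(d)}$, which is too much unless $h_\mu$ is of constant order. We therefore apply it locally, inside the refinement scheme of~\cite{KKP}.

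The contributions of this paper are as follows.
\begin{itemize}
\item We give a multivariate decoder for degree $r$ that uses any number $n\ge K_0(r+1)^k$ of random points, tolerates any fixed fraction below $1/2$ of Byzantine values, and amplifies the noise by $e^{O(r+1)}$ (Theorem~\ref{t:decode}).
\item For $\mu\in\{\Un,\Ch\}$ we solve the fitting problem efficiently, over the whole range~\eqref{eq:assume}, with
\[
\sn{p-f}\le 2\delta\,e^{C d h_\mu}
\]
(Theorem~\ref{t:main}). When $dh_\mu$ is small this recovers the factor $2+\varepsilon$, with no more samples than in~\cite{ABBGK}, up to constants. The main novelty is the rest of the range.
\item We show that every algorithm has error at least $\frac{\delta}{32}e^{cdh_\mu}$ with probability greater than $\beta$, and that the bound with $h_{\Ch}$ holds for every sampling distribution (Theorem~\ref{t:lower}).
\end{itemize}
For constant $\beta$, the optimal value of $\log(\text{error}/\delta)$ thus has the following orders, up to an additive constant.
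\begin{center}
\begin{tabular}{llll}
points & Byzantine values & sample size & $\log(\text{error}/\delta)$\\ \hline
uniform & $t=0$ & $Kd^k\le N\le d^{2k}$ & $d^2/N^{1/k}$\\
uniform & $t=\theta N$ & $N\ge d^{2k}$ & $d\,\theta^{1/(2k)}$\\
Chebyshev & $t=0$ & $N=\Theta(d^k)$ & $(\log d)^{1/k}$\\
Chebyshev & $t=\theta N\ge\log N$ & $N\geq Kd^k$ & $d\,\theta^{1/k}$
\end{tabular}
\end{center}

Algorithm~\ref{a:decode} is the decoder and Algorithm~\ref{a:main} is the complete reconstruction. As in~\cite{KKP}, we measure running time by the number and dimensions of the linear programs solved. The remaining work is a polynomial number of arithmetic operations.

\section{Error Location with Unrestricted Noise}\label{s:decode}

We use two classical inequalities for a univariate polynomial $q$ of degree at most $D$; see~\cite[Section 5.1]{BE}.
\begin{itemize}
\item {\it Bernstein.} If $z\in\mathbb C$ and $v\ge0$ satisfy $\cosh v=(|z-1|+|z+1|)/2$, then $|q(z)|\le e^{Dv}\max_{[-1,1]}|q|$. The coefficients may be complex.
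\item {\it Remez.} If $X$ is a subset of positive length of an interval $I$, then $\max_I|q|\le(4|I|/|X|)^D\sup_X|q|$.
\end{itemize}
For $a>0$ and $w\in\mathbb C$ we have $|a+w|\le a+\operatorname{Re}w+|w|^2/(2a)$. Hence for $z=\xi+w$ with $\xi\in(-1,1)$ we get $1+v^2/2\le\cosh v\le1+|w|^2/(2(1-\xi^2))$. Applying Bernstein's inequality to one variable at a time gives
\begin{equation}\label{eq:growth}
|q(\xi+w)|\le\exp\Big(D\sum_{j=1}^k\frac{|w^{(j)}|}{\sqrt{1-(\xi^{(j)})^2}}\Big)\sn{q}
\qquad(q\in\PP_D,\ \xi\in(-1,1)^k,\ w\in\mathbb C^k).
\end{equation}
Cauchy's estimate on the unit polydisc now yields
\begin{equation}\label{eq:norms}
e^{-kD}\cn{q}\le\sn{q}\le M_D\cn{q}\qquad(q\in\PP_D).
\end{equation}

Call a distribution $\nu$ on an interval $I$ {\it spread} if $\nu(X)\le2\sqrt{|X|/|I|}$ for every Borel set $X\subseteq I$. A distribution on a box is spread if it is a product of spread distributions. This property is preserved when the box is rescaled to $B$, so we describe the decoder on $B$.

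Put $\alpha=\gamma/6$, and fix an integer $L\geq1$ with $(1+1/L)^k\le1+\alpha$. For a degree $r\ge0$ let
\[
\ell=L(r+1),\qquad D=\ell+r,\qquad M=M_\ell .
\]
Then $M_D/M=\prod_{j=1}^k\frac{\ell+r+j}{\ell+j}\le1+\alpha$. Choose $K_0$ so that $2M/\alpha\le K_0(r+1)^k$ for all $r$.

The noise amplification is exponential in the degree of the error locator, and a locator for all the errors in a long list would have a large degree. The decoder therefore works on short groups, and selects among the results by the least median of residuals, as in~\cite{Rou}.

\begin{algorithm}[h]
\caption{Decode a polynomial of degree $r$}\label{a:decode}
\begin{itemize}
\item {\bf Input:} $r$ and a list $((x_i,y_i))_{i=1}^n$ with $n\ge K_0(r+1)^k$.
\item {\bf Step 1:} Form $b=\lfloor n/(2M)\rfloor$ disjoint groups of $2M$ consecutive indices.
\item {\bf Step 2:} For each group $G$, find $E\in\PP_\ell$ with $\cn{E}=1$ and $Q\in\PP_D$ that minimize $\max_{i\in G}|Q(x_i)-y_iE(x_i)|$.
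\item {\bf Step 3:} For each group $G$, find $P_G\in\PP_r$ that minimizes $\cn{Q-P_GE}$.
\item {\bf Output:} a candidate $P_G$ for which the $\lceil n/2\rceil$-th smallest of the $n$ residuals $|y_i-P_G(x_i)|$ is least.
\end{itemize}
\end{algorithm}

Step 2 consists of $M$ linear programs, one for each choice of a coefficient of $E$ to be fixed at $1$, and Step 3 is one more. So the decoder solves at most $n$ linear programs, each with $O(n)$ variables and constraints.

\begin{theorem}\label{t:decode}
There is a constant $C_0$ with the following property. Let $x_1,\dots,x_n$ be independent points from a spread distribution $\nu$ on $B$, where $n\ge K_0(r+1)^k$. With probability at least $1-2e^{-n}$, the following holds simultaneously for all $P\in\PP_r$, $\sigma\ge0$ and $y\in\mathbb R^n$. If $|y_i-P(x_i)|\le\sigma$ for at least $(1+\gamma)n/2$ indices, then the output $\widehat P$ of Algorithm~\ref{a:decode} satisfies
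\[
\sn{\widehat P-P}\le e^{C_0(r+1)}\sigma .
\]
\end{theorem}

\begin{proof}
Define $\eta\in(0,1/4)$ by $144\,\eta^\alpha=e^{-5/\alpha}$, and put $\tau=(\eta^2/(48k^2))^{kD}$. A point $x$ is {\it small} for a nonzero $q\in\PP_D$ if $|q(x)|\le\tau\cn{q}$. We prove the theorem through four claims.

\begin{claim}[One polynomial]\label{c:one}
The small points of a nonzero $q\in\PP_D$ have $\nu$-measure at most $\eta$.
\end{claim}
\begin{proof}
Let $\lambda=\eta^2/(4k^2)$. By the Remez inequality, a univariate polynomial of degree at most $D$ is, in absolute value, below $(\lambda/4)^D$ times its maximum on at most a fraction $\lambda$ of $[-1,1]$. That set has measure at most $2\sqrt\lambda=\eta/k$ under a spread distribution. Start at a point where $|q|=\sn{q}$, and replace its coordinates one at a time by those of a random $x\sim\nu$. Except with probability $\eta/k$, a replacement multiplies $|q|$ by at least $(\lambda/4)^D$. So with probability at least $1-\eta$ we have $|q(x)|\ge(\lambda/4)^{kD}\sn{q}$, which exceeds $\tau\cn{q}$ by~\eqref{eq:norms}.
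\end{proof}

The next claim is a sample compression argument in the sense of~\cite{LW}. We need it for $s$ only slightly larger than the dimension.

\begin{claim}[All polynomials]\label{c:all}
Let $s\ge M_D$. The probability that some nonzero $q\in\PP_D$ has at least $s$ small points among $n'$ independent points from $\nu$ is at most $3^{M_D}4^{n'}\eta^{s-M_D}$.
\end{claim}
\begin{proof}
Suppose that such a $q$ exists, and let $X$ be the set of indices of its small points. Scale $q$ so that $\cn{q}=1$ and one coefficient equals $1$. Consider the polynomials $\tilde q\in\PP_D$ that have this coefficient equal to $1$, have all coefficients in $[-1,1]$, and satisfy $|\tilde q(x_i)|\le\tau$ for $i\in X$. They form a nonempty bounded polytope. A vertex $\tilde q$ has $\cn{\tilde q}=1$, and it is the unique solution of $M_D$ equations. Each equation either sets a coefficient to $\pm1$, or sets $\tilde q(x_i)=\pm\tau$ for some $i\in X$.

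The set $X$ and the choice of equations form a {\it pattern}. There are at most $3^{M_D}4^{n'}$ patterns, since each coefficient has three possible roles and each index has four. Fix a pattern, and condition on the at most $M_D$ points that appear in its equations. Unless the equations have a unique solution $\tilde q$ with $\cn{\tilde q}=1$, the pattern cannot occur. If they do, at least $s-M_D$ further independent points must be small for this fixed $\tilde q$. Claim~\ref{c:one} and a union bound over patterns finish the proof.
\end{proof}

Call a group {\it degenerate} if some nonzero $q\in\PP_D$ has at least $(1+2\alpha)M$ small points in it.

\begin{claim}[The good event]\label{c:event}
With probability at least $1-2e^{-n}$, (i) fewer than $\alpha b$ groups are degenerate, and (ii) every nonzero $q\in\PP_D$ has fewer than $3\alpha n$ small points among $x_1,\dots,x_n$.
\end{claim}
\begin{proof}
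Since $M_D\le(1+\alpha)M\le 2M$, Claim~\ref{c:all} shows that a group is degenerate with probability at most $(144\eta^\alpha)^M=e^{-5M/\alpha}$. The groups are independent and $Mb\ge n/4$. So (i) fails with probability at most $2^be^{-5Mb}\le e^{-n}$. Since $M_D\le2M\le\alpha n$, statement (ii) fails with probability at most $(12\eta^{2\alpha})^n\le e^{-n}$.
\end{proof}

This event depends on the points alone, and we assume it from now on. Let $P,\sigma,y$ be as in the theorem. Call $i$ {\it correct} if $|y_i-P(x_i)|\le\sigma$. At least $(\frac12+3\alpha)n$ indices are correct.

\begin{claim}[One accurate candidate]\label{c:candidate}
Some group $G$ has $\sn{P_G-P}\le A_1\sigma$, where $A_1=16M^3\tau^{-3}$.
\end{claim}
\begin{proof}
Fewer than $2M\le\alpha n$ indices lie outside the groups. So the fraction of correct indices in the union of the groups is at least $\frac12+2\alpha$. It follows that at least $\alpha b$ groups have a correct fraction of at least $\frac12+\alpha$. By (i), one of them, $G$, is not degenerate. It has at least $(1+2\alpha)M$ correct indices and fewer than $M$ others.

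As $\dim\PP_\ell=M$, some $E^*\in\PP_\ell$ with $\cn{E^*}=1$ vanishes at all the incorrect points of $G$. The pair $(E^*,PE^*)$ shows that the minimum in Step 2 is at most $M\sigma$. Hence the computed pair $(E,Q)$ satisfies, at every correct point of $G$,
\[
|(Q-PE)(x_i)|\le|Q(x_i)-y_iE(x_i)|+|E(x_i)|\,|y_i-P(x_i)|\le2M\sigma .
\]
If $Q-PE\neq0$, one of these points is not small for it. In either case $\cn{Q-PE}\le2M\sigma/\tau$. By the minimality in Step 3, $\cn{(P_G-P)E}\le4M\sigma/\tau$.

Suppose $P_G\ne P$. Since $2\eta<1$, Claim~\ref{c:one} provides a point of $B$ that is small for neither $P_G-P$ nor $E$. Evaluating their product there gives $\tau^2\cn{P_G-P}\le M_D\cdot4M\sigma/\tau$. Now use~\eqref{eq:norms} and $M_D\le2M$.
\end{proof}

This candidate has residual at most $(A_1+1)\sigma$ at every correct index. So $\widehat P$ has residual at most $(A_1+1)\sigma$ at $n/2$ or more indices, and at least $3\alpha n$ of those are correct. At these indices $|(\widehat P-P)(x_i)|\le(A_1+2)\sigma$. By (ii) and~\eqref{eq:norms},
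\[
\sn{\widehat P-P}\le M_D\,\tau^{-1}(A_1+2)\,\sigma .
\]
Finally, $M$, $M_D$ and $1/\tau$ are all $e^{O(D)}$, and $D\le(L+1)(r+1)$.
\end{proof}

\section{Random Sample of Any Size}\label{s:main}

For an integer $m\ge1$, cut $[0,1]$ into the intervals
\[
I_j=\big[1-(j/m)^2,\ 1-((j-1)/m)^2\big],\qquad j=1,\dots,m .
\]
We say that $I_j$ and $-I_j$ have {\it level} $j$. The $(2m)^k$ products of such intervals are the {\it $m$-cells}. They are a rational variant of the Chebyshev partition of~\cite{KKP,ABBGK}.

We take $m\approx1/h_\mu$, so that the adversary cannot capture any cell. A polynomial of degree $d$ may then oscillate many times within a cell, and a median says little about it. We decode its Taylor polynomial of degree $r=O(d/m)$ instead. Decoding multiplies the truncation error by $e^{C_0(r+1)}$. However, the Taylor coefficients decay faster than any fixed geometric rate. So if $r+1$ is a large enough multiple of $d/m$, the amplified truncation error is still a small fraction of the norm, and iteration removes it.

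Let $K_1$ be a large constant, fix an integer $R\ge e^{C_0+5}$, and set $m=\lfloor1/(K_1h_\mu)\rfloor$. When $m\ge1$, also set
\[
r=\lceil kdR/m\rceil-1,\qquad m'=\max\{m,12kd\},\qquad J=\lceil (C_0(d+1)+\log m)/\log2\rceil ,
\]
and let $Z$ be the set of centers of the $m'$-cells. We call the partition {\it fine} if $m\ge60kd$, and {\it coarse} otherwise.

\begin{algorithm}[h]
\caption{Reconstruct $f$ from the sample $S$}\label{a:main}
\begin{itemize}
\item {\bf Step 1:} Let $p_0$ be the output of Algorithm~\ref{a:decode} on $S$ with degree $d$. If $m=0$, output $p_0$.
\item {\bf Step 2:} For $j=0,\dots,J-1$:
\begin{enumerate}
\item In each $m$-cell $W$, list the pairs $(x_i,\,y_i-p_j(x_i))$ with $x_i\in W$, in order of index. If the partition is fine, let $\varphi_W$ be the median of the listed values. If it is coarse, let $\varphi_W$ be the output of Algorithm~\ref{a:decode} with degree $r$, run with $W$ rescaled to $B$. If a list is too short for this, output $p_0$.
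\item For $z\in Z$ put $\varphi(z)=\varphi_W(z)$, where $W$ is an $m$-cell containing $z$.
\item Find $q\in\PP_d$ that minimizes $\max_{z\in Z}|q(z)-\varphi(z)|$, and put $p_{j+1}=p_j+q$.
\end{enumerate}
\item {\bf Output:} $p_J$.
\end{itemize}
\end{algorithm}

Our main result is the following.

\begin{theorem}\label{t:main}
There are constants $K_1,K,C$ such that the following holds under~\eqref{eq:assume}, for $\mu\in\{\Un,\Ch\}$. With probability at least $1-\beta$ over the points and the faulty indices, for every $f\in\PP_d$, every $\delta\ge0$ and every adversary, the output $p$ of Algorithm~\ref{a:main} satisfies
\[
\sn{p-f}\le2\delta\,\exp(C\,d\,h_\mu).
\]
The algorithm solves $O(N(d+\log N))$ linear programs, each with $O(N)$ variables and constraints.
\end{theorem}

\begin{proof}
We first record two properties of the cells.

\begin{claim}[Measure]\label{c:measure}
An $m$-cell $W$ with levels $j_1,\dots,j_k$ has $\Un(W)\ge j_1\cdots j_k/(2m^2)^k$ and $\Ch(W)\ge(3m)^{-k}$. Both distributions are spread on $B$, and their conditional distributions on $W$ are spread on $W$.
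\end{claim}
\begin{proof}
It suffices to treat $k=1$. The statements for $\Un$ follow from $|I_j|=(2j-1)/m^2$. Under the substitution $x=1-s^2$, the Chebyshev density on $[0,1]$ becomes $2/(\pi\sqrt{2-s^2})$, which lies in $[\sqrt2/\pi,\,2/\pi]$. The interval $I_j$ becomes an interval $[s_0,s_1]$ of length $1/m$. This gives $\Ch(I_j)\geq 1/(3m)$.

Among subsets of $I_j$ of relative length $\lambda$, the largest length in the variable $s$ is that of $[s_0,s']$, where $s'^2-s_0^2=\lambda(s_1^2-s_0^2)$. Squaring shows that $s'\le s_0+\sqrt\lambda\,(s_1-s_0)$. So such a subset has conditional probability at most $\sqrt{2\lambda}$. For $[-1,1]$, apply this to the two halves, which are the intervals for $m=1$, and use the concavity of the square root.
\end{proof}

\begin{claim}[Local approximation]\label{c:taylor}
Let $g\in\PP_d$, let $W$ be an $m$-cell, and let $g_W$ be the Taylor polynomial of $g$ of degree $r'$ at the center of $W$. For every $R'\ge2$,
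\[
\max_W|g-g_W|\le2\,(R')^{-(r'+1)}\,e^{kdR'/m}\,\sn{g}.
\]
In particular, if $m\ge2kd$ and $r'=0$, then $\max_W|g-g_W|\le(6kd/m)\sn{g}$.
\end{claim}
\begin{proof}
An interval of level $j$ has half-length $(2j-1)/(2m^2)$. Its center $\xi$ satisfies
\[
1-\xi^2\ge1-|\xi|=\frac{j^2+(j-1)^2}{2m^2}\ge\Big(\frac{2j-1}{2m}\Big)^2 .
\]
So the half-length is at most $\sqrt{1-\xi^2}/m$. Now let $\xi$ be the center of $W$, let $x\in W$, and put $F(s)=g(\xi+s(x-\xi))$. By~\eqref{eq:growth}, $|F(s)|\le e^{kd|s|/m}\sn{g}$ for all complex $s$. By Cauchy's estimate, the coefficient of $s^i$ in $F$ is at most $(R')^{-i}e^{kdR'/m}\sn{g}$ in absolute value. The sum of the coefficients with $i>r'$ is $g(x)-g_W(x)$, which proves the bound. For the last statement take $R'=m/(kd)$.
\end{proof}

In the coarse case $1<60kd/m$, and therefore
\begin{equation}\label{eq:r}
r+1\le(R+60)\,kd/m .
\end{equation}

\begin{claim}[The sample is good]\label{c:good}
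For suitable $K_1$ and $K$, the following hold with probability at least $1-\beta$, whichever Byzantine indices are chosen.
\begin{enumerate}
\item[(i)] At least a fraction $(1+\gamma)/2$ of all indices is honest, and the event of Theorem~\ref{t:decode} holds for the whole sample with degree $d$.
\item[(ii)] If $m\geq1$, every $m$-cell contains sample points, and at least a fraction $(1+\gamma)/2$ of them is honest. In the coarse case, every cell contains at least $K_0(r+1)^k$ points, and the event of Theorem~\ref{t:decode} holds in it with degree $r$.
\end{enumerate}
\end{claim}
\begin{proof}
By Hoeffding's inequality, at least $(\rho-\gamma/2)N$ indices are not faulty, except with probability $e^{-\gamma^2N/2}$. Removing $t$ of them leaves at least $(1+\gamma)N/2$. For large $K$ we have $N\ge K_0(d+1)^k$, and (i) fails with probability at most $e^{-\gamma^2N/2}+2e^{-N}\le\beta/2$.

Let $m\geq1$, so that $1/m\ge K_1h_\mu$. Put $\Lambda=\log(1/\beta)$ for $\Un$, and $\Lambda=\log(N/\beta)$ for $\Ch$. For a constant $K_2$ to be chosen, let
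\[
a=K_2\big((d/m)^k+t+\Lambda\big),\qquad a_W=N\mu(W).
\]
For $\Un$, the two terms of $h_{\Un}$ give $N/m^{2k}\ge K_1^k(d/m)^k$ and $N/m^{2k}\ge K_1^{2k}(t+\Lambda)$. For $\Ch$, we have $N/m^k\ge K(d/m)^k$ and $N/m^k\ge K_1^k(t+\Lambda)$. By Claim~\ref{c:measure}, if $K_1$ and $K$ are large in terms of $K_2$, then
\[
a_W\ge a\,j_1\cdots j_k\quad\text{for }\Un,\qquad\qquad a_W\ge a\quad\text{for }\Ch .
\]
Take $K_2$ so large that $t\le\gamma a/8$ and, in the coarse case, $a/2\ge K_0(r+1)^k$. The latter is possible by~\eqref{eq:r}.

Fix $W$, and let $n_W$ be the number of points in it. By Chernoff's bounds, there is a constant $c_0\le1/2$ such that, except with probability $2e^{-c_0a_W}$, we have $n_W\le(1+\gamma/4)a_W$ and at least $(\rho-\gamma/8)a_W$ points of $W$ are not faulty. Then $n_W\ge a_W/2$. The number of honest points in $W$ is at least
\[
(\rho-\gamma/8)a_W-t\ \ge\ (\tfrac12+\tfrac34\gamma)a_W\ \ge\ \tfrac12(1+\gamma)\,n_W .
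\]
Given which indices fall in $W$, their points are independent and have a spread distribution on $W$. So in the coarse case Theorem~\ref{t:decode} adds at most $2e^{-a_W/2}$ to the failure probability. In total, (ii) fails at $W$ with probability at most $4e^{-c_0a_W}$.

It remains to sum over the cells. For $\Ch$ we have $m^k\le N$, so the sum is at most $2^{k+2}N(\beta/N)^{c_0K_2}$. For $\Un$ we use $j_1\cdots j_k\ge1+\sum_i(j_i-1)$, which bounds the sum by
\[
2^{k+2}e^{-c_0a}(1-e^{-c_0a})^{-k}\le4^{k+1}\beta^{c_0K_2}
\]
once $c_0K_2\geq1$. Both bounds are at most $\beta/2$ for large $K_2$, because $\beta\le1/3$.
\end{proof}

Assume the event of Claim~\ref{c:good}. Theorem~\ref{t:decode} holds on this event for all values simultaneously, so we may apply it in every round. By (i),
\begin{equation}\label{eq:start}
\sn{f-p_0}\le e^{C_0(d+1)}\delta .
\end{equation}
If $m=0$, then $h_\mu>1/K_1$, and~\eqref{eq:start} proves the error bound. From now on let $m\ge1$, and put $\omega=6kd/m'\le1/2$. Claim~\ref{c:taylor}, applied to the $m'$-cells, gives
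\begin{equation}\label{eq:mesh}
(1-\omega)\sn{g}\le\max_Z|g|\qquad(g\in\PP_d).
\end{equation}

\begin{claim}[Contraction]\label{c:contract}
Let $\epsilon_j=\sn{f-p_j}$. In the coarse case $\epsilon_{j+1}\le4e^{C_0(r+1)}\delta+\epsilon_j/2$. In the fine case $\epsilon_{j+1}\le(2\delta+4\omega\epsilon_j)/(1-\omega)$.
\end{claim}
\begin{proof}
Let $g=f-p_j$. In the coarse case, let $g_W$ be its Taylor polynomial of degree $r$, and put
\[
A=e^{C_0(r+1)},\qquad\kappa=2R^{-(r+1)}e^{kdR/m}.
\]
Since $kdR/m\le r+1$ and $R\ge e^{C_0+5}$, we have $A\kappa\le2e^{-4(r+1)}\le1/16$. In the fine case, let $g_W$ be the value of $g$ at the center of $W$, and put $A=1$ and $\kappa=\omega=6kd/m$.

In both cases Claim~\ref{c:taylor} gives $|g-g_W|\le\kappa\epsilon_j$ on $W$. So every honest value listed for $W$ is within $\sigma=\delta+\kappa\epsilon_j$ of $g_W(x_i)$. It follows that $|\varphi_W-g_W|\le A\sigma$ on $W$. In the coarse case this is Theorem~\ref{t:decode}. In the fine case it holds because most of the listed values are honest. Therefore
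\[
\max_Z|\varphi-g|\le\Delta:=A\delta+(A+1)\kappa\epsilon_j .
\]
As $g\in\PP_d$ competes in the minimization that defines $q$, we get $\max_Z|q-g|\le2\Delta$. By~\eqref{eq:mesh}, $\epsilon_{j+1}=\sn{g-q}\le2\Delta/(1-\omega)$. Substituting $A$ and $\kappa$ gives both statements.
\end{proof}

In the fine case $\omega\le1/10$, so in both recurrences the coefficient of $\epsilon_j$ is at most $1/2$. By~\eqref{eq:start} and the choice of $J$, we have $2^{-J}\epsilon_0\le\delta/m$. Hence
\[
\epsilon_J\le8e^{C_0(r+1)}\delta+\frac\delta m\quad\text{(coarse)},\qquad\qquad
\epsilon_J\le\frac{2\delta}{1-5\omega}+\frac\delta m\le2\delta\Big(1+\frac{61kd}{m}\Big)\quad\text{(fine)}.
\]
Both bounds are at most $2\delta e^{C_1d/m}$ for a constant $C_1$. For the first we use~\eqref{eq:r} and $d/m>1/(60k)$. Since $1/m\le2K_1h_\mu$, the error bound follows.

Finally, $m^k\le N$ and $d^k\le N$. So $|Z|=O(N)$ and $J=O(d+\log N)$. Step 1 and each round of Step 2 solve at most $N+1$ linear programs.
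\end{proof}

{\it Remarks:}
\begin{itemize}
\item The number of linear programs does not depend on $\delta$ or on $\sn{f}$.
\item For $\delta=0$ the recovery is exact. Thus $O(d^k)$ random points suffice against any fixed fraction below $1/2$ of Byzantine values.
\end{itemize}

\begin{corollary}\label{c:two}
Let $0<\varepsilon\le1$. Under~\eqref{eq:assume}, there is a constant $K'$ such that the error is at most $(2+\varepsilon)\delta$ with probability at least $1-\beta$ whenever
\[
N\ge K'(d/\varepsilon)^{2k}\big(t+\log(1/\beta)\big)\ \text{ for }\Un,\qquad
N\ge K'(d/\varepsilon)^{k}\big(t+\log(N/\beta)\big)\ \text{ for }\Ch .
\]
\end{corollary}
\begin{proof}
For large $K'$, each condition gives $Cdh_\mu\le\log(1+\varepsilon/2)$.
\end{proof}

\section{Optimality of the Error}\label{s:lower}

We now show that each term in~\eqref{eq:h} is needed. Concentrated Chebyshev polynomials and empty regions are the tools of the sample lower bounds in~\cite{KKP,ABBGK}. The term $d/N^{1/k}$ comes from a shortage of points near a corner, the effect behind the univariate bounds of~\cite{CR,APS}.

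\begin{theorem}\label{t:lower}
There is a constant $c$ such that the following holds under~\eqref{eq:assume}. Let either $\mu=\Un$ and $h=h_{\Un}$, or let $\mu$ be any distribution on $B$ and $h=h_{\Ch}$. For every $\delta>0$ and every algorithm, possibly randomized and of unbounded running time, there are $f\in\PP_d$ and an adversary such that the output $p$ satisfies
\[
\sn{p-f}\ge\frac{\delta}{32}\exp(c\,d\,h)
\]
with probability greater than $\beta$. This holds even if $\rho=1$, the algorithm knows $\delta$, and $p$ may be any function.
\end{theorem}

\begin{proof}
Call $g\in\PP_d$ an {\it $A$-witness} for the points if $\sn{g}\ge A$ and $|g(x_i)|\le1$ for all but at most $t$ indices. A witness may depend on the points, whereas $f$ is fixed before they are drawn. The first claim deals with this difference.

\begin{claim}[Witnesses suffice]\label{c:witness}
Let $A>0$. If an $A$-witness exists with probability at least $2\beta$, then for some $f$ and some adversary the error is at least $A\delta/8$ with probability greater than $\beta$.
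\end{claim}
\begin{proof}
Multiply a witness by $\pm2/3$ and perturb it. This gives $g\in\PP_d$ with rational coefficients and a rational point $z\in B$ such that $g(z)>A/2$, and $|g(x_i)|<1$ for all but at most $t$ indices. Whenever such a pair exists, let $(g,z)$ be the first one in a fixed enumeration. It is a measurable function of the points.

Draw $f$ uniformly from $\{f\in\PP_d:\cn{f}\le\Gamma\}$, independently of the points. If no pair exists, the adversary reports the true values. Otherwise it forms the unique decomposition
\[
f=f_0+s\delta g,\qquad s\in[-1,1),\qquad f_0(z)\in2\delta g(z)\,\mathbb Z ,
\]
makes the exceptional indices Byzantine, and reports $y_i=f_0(x_i)$ for all $i$. This is allowed, since $|s\delta g(x_i)|\le\delta$ at the other indices.

Let $\mathcal E$ be the event that a pair exists and that $\cn{f_0+s'\delta g}\le\Gamma$ for all $s'\in[-1,1)$. It is determined by the points and $f_0$. It occurs whenever a pair exists and $\cn{f}\le\Gamma-2\delta\cn{g}$. So $\liminf_{\Gamma\to\infty}\Pr[\mathcal E]\ge2\beta$.

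On each slab $2j-1\le f(z)/(\delta g(z))<2j+1$, the map $f\mapsto(f_0,s)$ is an affine change of coordinates. Hence on $\mathcal E$, given the points and $f_0$, the number $s$ is uniform on $[-1,1)$ and independent of the output. The inequality $|p(z)-f(z)|<\delta g(z)/4$ confines $s$ to an interval of length $1/2$. So the error is at least $A\delta/8$ with probability at least $\frac34\Pr[\mathcal E]$, which exceeds $\beta$ for large $\Gamma$. Averaging over $f$ proves the claim.
\end{proof}

Let $d'=\lfloor d/2\rfloor$. For $0<u\le1$ and $z\in B$, with $|\cdot|$ the Euclidean norm, define
\[
\Psi_{z,u}(x)=T_{d'}\Big(1+\frac{u^2-|x-z|^2}{2k}\Big),\qquad
\Phi_u(x)=T_{d'}\Big(1+\frac{u^2-\sum_j(1-x^{(j)})}{k}\Big).
\]
For $0\le v\le1$ we have $1+v^2\ge\cosh v$, and so $T_{d'}(1+v^2)\ge\frac12e^{d'v}$. Since $d'\geq(d-1)/2$, it follows that
\[
T_{d'}\Big(1+\frac{u^2}{2k}\Big)\ge A(u):=\frac14\exp\Big(\frac{du}{3\sqrt k}\Big).
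\]
The two polynomials therefore have the following properties on $B$.
\begin{itemize}
\item $\Psi_{z,u}$ has degree at most $d$, is bounded by $1$ outside the open ball of radius $u$ around $z$, and is at least $A(u)$ at $z$.
\item $\Phi_u$ has degree at most $d/2$, and is bounded by $1$ outside $\Omega_u=\{x\in B:\sum_j(1-x^{(j)})<u^2\}$. It is at least $A(u)$ on the box $[1-u^2/(2k),1]^k$. Moreover, $\Un(\Omega_u)\le u^{2k}$.
\end{itemize}
A grid of spacing $2u$ in $B$ supplies at least $u^{-k}$ centers of disjoint open balls of radius $u$. Under any $\mu$, one of these balls has measure at most $u^k$, and at least half of them have measure at most $2u^k$.

\begin{claim}[A captured region]\label{c:captured}
Let $a=(t+\log(1/\beta))/(12N)$. An $A(u)$-witness exists with probability at least $2\beta$ for $\mu=\Un$ and $u=a^{1/(2k)}$, and also for any $\mu$ and $u=a^{1/k}$.
\end{claim}
\begin{proof}
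By the above, it suffices to show that a fixed set of measure at most $a$ contains at most $t$ points with probability at least $2\beta$. If $t\ge\log(1/\beta)$, then $Na\le t/6$, and Markov's inequality gives probability at least $5/6$. Otherwise $Na\le\frac16\log(1/\beta)$. As $a\le1/2$, the set is then empty with probability at least $(1-a)^N\ge e^{-2aN}\ge\beta^{1/3}\ge2\beta$.
\end{proof}

\begin{claim}[An empty ball]\label{c:empty}
For any $\mu$ and $u=(\log N/(8N))^{1/k}$, an $A(u)$-witness exists with probability at least $3/4$.
\end{claim}
\begin{proof}
There are at least $4N/\log N$ disjoint balls of radius $u$ with measure at most $\log N/(4N)$. Each is empty with probability at least $N^{-1/2}$. So the number $Y$ of empty ones has $\mathbb EY\ge4\sqrt N/\log N\ge4$. The events that two disjoint balls are empty have nonpositive covariance, because $1-a_1-a_2\le(1-a_1)(1-a_2)$ for their measures $a_1,a_2$. Thus $\operatorname{Var}Y\le\mathbb EY$, and $\Pr[Y=0]\le1/4$ by Chebyshev's inequality. If the ball around $z$ is empty, then $\Psi_{z,u}$ is a witness.
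\end{proof}

\begin{claim}[An undersampled corner]\label{c:corner}
Let $c_1=(3\,k!)^{-1/k}/(10\sqrt k)$ and $u=c_1d/N^{1/k}\leq1$. For $\mu=\Un$, an $A(u)$-witness exists with probability at least $2/3$.
\end{claim}
\begin{proof}
Let $w=\lceil\pi\sqrt k/u\rceil\le5\sqrt k/u$, and let $\mathcal T(x)=(T_w(x^{(1)}),\dots,T_w(x^{(k)}))$. We have $\cos(\pi/w)\ge1-u^2/(2k)$. So $\mathcal T$ maps the box $[1-u^2/(2k),1]^k$ onto $B$, and it maps $B$ into $B$. Put $s=\lfloor d/(2w)\rfloor$. Then
\[
M_s\ge\frac{(s+1)^k}{k!}\ge\frac1{k!}\Big(\frac{du}{10\sqrt k}\Big)^k=3(c_1du)^k=3Nu^{2k}.
\]
By Markov's inequality, with probability at least $2/3$ fewer than $M_s$ points lie in $\Omega_u$. In that case some $H\in\PP_s$ with $\sn{H}=1$ vanishes at the images of these points under $\mathcal T$.

The polynomial $g=\Phi_u\cdot(H\circ\mathcal T)$ has degree at most $d/2+sw\le d$. It vanishes at the sample points in $\Omega_u$, and is bounded by $1$ at the others. At some point of the box $[1-u^2/(2k),1]^k$ we have $|H\circ\mathcal T|=1$, and there $|g|\ge A(u)$.
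\end{proof}

For $\mu=\Un$, the larger of the two values of $u$ in Claims~\ref{c:captured} and~\ref{c:corner} is at least a constant times $h_{\Un}$. For any $\mu$, the larger of the two values in Claims~\ref{c:captured} and~\ref{c:empty} is at least a constant times $h_{\Ch}$. Since $2\beta\le2/3$, Claim~\ref{c:witness} applies with $A=A(u)$, and the theorem follows.
\end{proof}

{\it Remark.} The normalization $\sn{f}\le1$ used in~\cite{DDL} does not restore an error bound of $c\delta$ against an adversary who chooses a constant fraction $\theta$ of uniform points. Take $u^{2k}=\theta/2$ and $\delta=1/\sn{\Phi_u}=e^{-\Omega(d)}$. With probability tending to $1$ as $N$ grows, the values $y_i=0$ are consistent with every polynomial $s\delta\Phi_u$ with $|s|\le1$. These polynomials have norm at most $1$, and the extreme two are at distance $2$.

\section{Conclusions}

We have determined the best $\ell_\infty$ error for fitting a multivariate polynomial to random samples with bounded noise, random faults and Byzantine values. For uniform and for Chebyshev points, the noise is amplified by $\exp\Theta(dh_\mu)$, up to a constant factor, and linear programming attains this bound. The length $h_\mu$ is the smallest scale at which every cell holds enough points both to outvote the adversary and to determine a local Taylor polynomial. Among all sampling distributions, the Chebyshev distribution gives the best order of the exponent.

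Our upper and lower bounds do not match in the constant in the exponent, and we have not optimized the dependence on $k$ or $\gamma$. Finding the exact exponent, and treating general convex domains, are natural next steps.

\end{document}
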